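# How Much Battery Replaces a Coordinator? A Cube Law for Decentralized Federated Learning With Energy Harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized federated learning (DFL) with energy harvesting (EH), devices must coordinate their transmissions while each battery fluctuates at random. A recent paper states that two-hop state information suffices to approach the optimal centralized policy. We show that this fails on a ring, and we determine what is achievable instead. Consider $m$ devices with static channels and batteries of capacity $B$ that may forward arbitrary messages over $\kappa$ hops per slot. We compare them with a centrally controlled network whose batteries have capacity $B_0$. For large bounded-degree networks, and $B$ larger than $B_0$ by a logarithmic factor, the worst-case optimality gap per device is
$$\min\Big\{\frac1B,\ \frac{B_0\ln m}{\kappa B^3}\Big\}$$
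up to a factor $O(\ln^2(2\kappa B))$. On planar networks with fixed $B_0$, the gap is $1/(\kappa B^3)$ up to the same factor. The lower bound builds an expander code out of wireless interference. It implies that when $\kappa B^2\le\ln m$, communication improves the worst-case gap by at most a constant factor. The upper bound is attained by a cluster policy that incurs its boundary loss only in a small fraction of the slots.

## I. Introduction

DFL trains a model through exchanges between neighboring devices, with no server. When the devices run on harvested energy, an update can be lost because its sender lacks energy or because another transmission interferes. Zhang, Cao and Letaief [1] measure both effects by a weighted packet error rate and minimize it in a multi-agent Markov decision process. Their Theorem 2 states that policies using two-hop states converge to the centralized optimum. Their experiments vary the battery capacity and the hop count separately.

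These two resources are closely linked. A battery lets a device postpone its reaction to an energy fluctuation, and meanwhile the news of that fluctuation can travel. We ask how much storage is needed to make up for a limited communication range.

One line of earlier work studies storage. Utility gaps of order $1/B$ are achievable in EH networks [2], and for a device with outdated state information [3]. Limits for a single node appear in [4]. Decentralized EH policies are compared numerically with centralized ones in [5], and asymptotically optimal uncoordinated policies for one link are given in [6]. Kanoria et al. [7] quantify a tradeoff between storage and transmission capacity in power grids, where energy itself moves between nodes.

A second line studies locality. The closest general guarantee is due to Zhang et al. [8]. They prove that the gap of $\kappa$-hop policies decays polynomially in $\kappa$, under entropy regularization and weak-interaction assumptions. More recent work gives round lower bounds for computing value functions [9], weighs the freshness of information against its spatial extent [10], and designs distributed algorithms for stochastic graphs [11].

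These results do not determine how storage and range combine. To our knowledge, the bounds below are the first matching ones for this question, and they need neither regularization nor weak interaction.

### A. Contributions

- We construct rings on which every policy of the form used in [1] has gap $\Omega(1/B)$. This order is already achievable without communication. In particular, [1, Theorem 2] cannot hold as stated.
- We prove lower bounds against all $\kappa$-hop protocols, even with unlimited memory, unlimited messages and shared randomness. Against a coordinator with unit batteries, the gap is $\Omega(1/(\kappa B^3))$ on rings and $\Omega(\min\{1/B,\ln m/(\kappa B^3)\})$ on networks of maximum degree six.
- We give a policy for arbitrary networks that matches these bounds up to logarithmic factors. Its dependence on $B_0$ is also optimal in the worst case, up to such factors.

Several of our tools are borrowed. The lower bound uses Gallager's ensemble [12], the unique-neighbor argument for expander codes [13], and the expressive power of exactly-one constraints [14]. It also uses the overlap-gap interpolation of Gamarnik and Sudan [15] and the stretching of edges to slow down local algorithms [16]. That local maps cannot spread their output over a good code is the theme of [17]. The upper bound uses low-diameter partitions [18], [19], which were applied to wireless scheduling in [20], and it follows simulated trajectories, as in [21]. Its new step confines all dependence on the real energy arrivals to a few slots of each frame.

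### B. Organization and Notations

Section II gives the model. Section III states the lower bounds, and Section IV presents the matching policy. Section V compares the policy classes, and Section VI concludes. All proofs are in the Appendix.

*Notations:* $\operatorname{dist}$ is hop distance, $\|\cdot\|_1$ is the $\ell_1$ norm, and $x^+=\max\{x,0\}$. The positive constants $c$ and $C$ may change from line to line. They are absolute in the lower bounds. In the upper bounds they depend only on the parameters $\Delta,U,\nu$ defined below.

## II. System Model

### A. Communication Model

We use the model of [1] with a single channel state. The $m\ge2$ devices form a connected graph of maximum degree at most $\Delta$. It has neighborhoods $\mathcal N_i$ and a symmetric doubly stochastic mixing matrix $(a_{ij})$. Device $i$ selects a power from a finite set $\mathcal P_i$ that contains $0$. The packet from $j$ to $i$ is lost with probability
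$$q_{ij}(\mathbf p)=1-\exp\Big(-\frac{\varphi\,(\sum_{k\in\mathcal N_i\setminus j}p_kh_{ik}+\sigma_i^2)}{p_jh_{ij}}\Big),$$
where $q_{ij}=1$ if $p_j=0$. Up to a positive normalization, the one-step cost of [1] is
$$f(\mathbf p)=\frac1m\sum_i f_i(\mathbf p),\qquad f_i(\mathbf p)=\sum_{j\in\mathcal N_i}a_{ij}q_{ij}(\mathbf p).$$
Each $f_i$ lies in $[0,1]$ and depends only on the powers in $\mathcal N_i$.

### B. Energy Harvesting Model

Power $p$ uses energy $e_i(p)$ for computation and transmission, with $e_i(0)=0$. Batteries have integer capacity $B\ge1$, start full, and obey
$$e_i(p_{i,t})\le b_{i,t},\qquad b_{i,t+1}=\min\{b_{i,t}-e_i(p_{i,t})+u_{i,t},\,B\}.$$

**Assumption 1.** All energies $e_i(p)$ and arrivals $u_{i,t}$ lie in $\{0,\dots,U\}$. The arrivals are independent across devices and slots. Those of device $i$ have a law $\mu_i$ whose atoms each have probability at least $\nu$.

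### C. Policies and Problem Formulation

All policies know the network and may use a common random seed that is independent of the arrivals. We distinguish three classes.

- A *centralized* policy chooses $\mathbf p_t$ from all arrivals before slot $t$.
- A *$\kappa$-hop snapshot* policy chooses $p_{i,t}$ from $t$ and the current battery levels within $\kappa$ hops of $i$. The localized policies of [1] belong to this class with $\kappa=2$.
- A *$\kappa$-hop forwarding* policy chooses $p_{i,t}$ from $\{u_{j,s}: s<t,\ \operatorname{dist}(i,j)\le\kappa(t-s)\}$.

The last class covers every protocol whose messages move at most $\kappa$ hops per slot. By induction on $t$, it contains the snapshot class.

Let $J_T(\pi)=T^{-1}\sum_{t\le T}\mathbb Ef(\mathbf p_t)$ and $J(\pi)=\limsup_TJ_T(\pi)$. Let $J_T^*(B_0)$ and $J^*(B_0)$ be their infima over centralized policies with capacity $B_0$. Both are nonincreasing in $B_0$.

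**Problem 1.** For integers $\kappa\ge1$ and $1\le B_0\le B$, determine the worst case of
$$\Gamma(\kappa,B_0,B)=\inf_\pi J(\pi)-J^*(B_0),$$
where $\pi$ ranges over $\kappa$-hop forwarding policies with capacity $B$.

## III. Lower Bound Analysis

The networks in this section have unit channel gains, powers in $\{0,1\}$, $U=1$ and $\nu=1/2$.

**Theorem 1 (Rings).** Let $\kappa,B\ge1$.

(a) If $m\ge4\kappa+8$, there is an $m$-device ring on which every $\kappa$-hop snapshot policy with capacity $B$ satisfies $J(\pi)-J^*(1)\ge c/(\kappa B)$.

(b) If $m\ge100\kappa B^2$, there is an $m$-device ring with $\Gamma(\kappa,1,B)\ge c/(\kappa B^3)$.

Both bounds also hold for $J_T(\pi)-J_T^*(1)$ whenever $T\ge960B^2$.

*Proof.* See Appendix B.

**Remark 1.** Take $\kappa=2$ and $m=16$ in (a). Since $J_T^*(B)\le J_T^*(1)$, every feasible two-hop snapshot policy stays a fixed distance from the centralized optimum with the same batteries. The gap therefore cannot vanish with the number of policy iterations, as [1, Theorem 2] asserts. The proof there applies a contraction estimate with the centralized optimum as one argument. That step presumes that the optimum is a fixed point of the two-hop softmax update.

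**Theorem 2 (General networks).** There is an absolute constant $m_0$ with the following property. Let $\kappa\ge1$, $1\le B_0\le B$ and $m\ge\max\{m_0,\kappa^2B^4\}$. Each of the following bounds holds on some $m$-device network of maximum degree at most six:
$$\Gamma(\kappa,1,B)\ge c\min\Big\{\frac1B,\frac{\ln m}{\kappa B^3}\Big\},\tag{1}$$
$$\Gamma(\kappa,B_0,B)\ge\frac{c}{\ln^2(2B)}\min\Big\{\frac1B,\frac{B_0\ln m}{\kappa B^3}\Big\}.\tag{2}$$

*Proof.* See Appendix C.

**Remark 2.** Arrival fluctuations fill or empty a battery in about $B^2$ slots. A device that cannot adapt within this time wastes energy at a rate of order $1/B$. In the same time, information travels about $\kappa B^2$ hops. On a ring, a chain of $O(\kappa B^2)$ devices therefore suffices to make adaptation costly for one device, which explains the cube. An expander code achieves the same effect with chains that are shorter by a factor $\ln m$.

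## IV. Decentralized Policy and Performance Analysis

### A. Network Partitions

Given a partition of the devices into clusters, a *boundary device* is one with a neighbor in another cluster. Let $\Lambda\ge1$ be the least number with the following property. For every integer $D\ge1$, some partition has at most $\Lambda m/D$ boundary devices and has $\operatorname{dist}(i,j)\le D$ within every cluster.

Ball growing [18] gives $\Lambda\le8\Delta\ln m$ for every network, as recalled in Appendix D. For a planar graph and any $\delta\ge1$, one can delete an $O(1/\delta)$ fraction of the edges so that each remaining component has diameter $O(\delta)$ in the original metric [19]. Hence $\Lambda=O(\Delta)$ for planar networks.

### B. Algorithm Development

Suppose each cluster simulates a centralized policy $\pi_0$, using imaginary arrivals for the devices outside it. Different clusters then disagree at their boundaries in every slot. Suppose instead that all devices follow one simulation driven by the seed. Then they always agree, but they spend energy unrelated to what they harvest.

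We use the common simulation in most slots and let cluster simulations spend the difference. Each simulation must receive arrivals with exactly the right law, because $\pi_0$ carries no guarantee on other inputs. The next lemma arranges this.

**Lemma 1.** Let $1\le r\le F$. Let $X_1,\dots,X_F,X'_1,\dots,X'_{F-r}$ be independent with a finitely supported law $\mu$ whose atoms have probability at least $\nu$. There is a randomized function $(V_1,\dots,V_r)$ of these variables such that each $V_k$ has law $\mu$ and
$$\mathbb P\Big(\sum_kV_k+\sum_kX'_k\ne\sum_kX_k\Big)\le\frac{2F}{\nu}e^{-\nu^2r^2/F}.$$

The $V_k$ may be dependent. This is harmless because each of them goes to a different simulation.

Fix a centralized policy $\pi_0$ with capacity $B_0$, and set
$$L=\ln(2\kappa B),\quad r=\Big\lfloor\frac{B}{16UB_0}\Big\rfloor,\quad F=\Big\lfloor\frac{\nu^2r^2}{9L}\Big\rfloor,\quad d=B_0^2.$$
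If $B\ge CB_0L$ with $C$ large, then $F\ge r\ge1$. Take a partition as above with $D=\kappa dF$, and divide time into frames of $F$ slots.

**Algorithm 1.** All imaginary arrivals and other random choices are drawn independently from the seed. So are the arrivals of frames with nonpositive index.

1. *Public slots.* One copy of $\pi_0$ runs on imaginary arrivals. It advances one step in each of the first $F-r$ slots of a frame. Every device proposes its action in this copy.
2. *Recoding.* For each device $i$ and frame $n$, apply Lemma 1 to its real arrivals in frame $n-d$ and its public imaginary arrivals in frame $n$. This gives $V_{i,n,1},\dots,V_{i,n,r}$.
3. *Correction slots.* Each cluster runs $r$ further copies of $\pi_0$, and each copy advances one step per frame. In step $n$ of copy $k$, a member $i$ of the cluster receives $V_{i,n,k}$, and nonmembers receive imaginary arrivals. In slot $F-r+k$ of frame $n$, the members propose their actions in this step.
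4. *Execution.* A device executes its proposal if its real battery allows. Otherwise it *skips* the slot and uses power zero.

### C. Performance Analysis

**Theorem 3.** Under Assumption 1, every network satisfies the following.

(a) $\Gamma(\kappa,B_0,B)\le C/B$, and zero-hop snapshot policies achieve this bound.

(b) $\Gamma(\kappa,B_0,B)\le\Lambda/\kappa$.

(c) If $B\ge CB_0L$, then Algorithm 1 is a $\kappa$-hop forwarding policy, and it yields
$$\Gamma(\kappa,B_0,B)\le\frac{C\,\Lambda B_0L^2}{\kappa B^3}.$$

*Proof.* See Appendix D. Parts (a) and (b) are standard drift and partition arguments, included for comparison.

Theorems 1–3 together answer Problem 1.

**Corollary 1.** Fix $\Delta\ge6$, $U\ge1$ and $\nu\le1/2$. Let $B\ge CB_0L$ and $m\ge\max\{m_0,\kappa^2B^4\}$, where we take $m_0\ge10^4$. Put $\Psi=\min\{1/B,\ B_0\ln m/(\kappa B^3)\}$. Over all $m$-device networks,
$$cL^{-2}\,\Psi\le\sup\Gamma(\kappa,B_0,B)\le CL^2\,\Psi.$$
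Over planar networks, the supremum lies between $c/(\kappa B^3)$ and $CB_0L^2/(\kappa B^3)$.

## V. Performance Comparison

The table lists the worst-case gaps for fixed $B_0$, large $B$ and $m\ge\max\{m_0,4B^4\}$. The symbol $\tilde\Theta$ hides powers of $\ln B$.

| Policy class | Rings and planar networks | All bounded-degree networks |
|---|---|---|
| Zero-hop, common seed | $\Theta(1/B)$ | $\Theta(1/B)$ |
| Two-hop snapshot | $\Theta(1/B)$ | $\Theta(1/B)$ |
| Two-hop forwarding | $\tilde\Theta(1/B^3)$ | $\tilde\Theta(\min\{1/B,\ \ln m/B^3\})$ |

To guarantee a gap of $\varepsilon$ on planar networks, the policy class of [1] needs batteries of order $1/\varepsilon$. Forwarding over the same two hops reduces this to $\tilde\Theta(\varepsilon^{-1/3})$, and no protocol can do better.

When $\kappa B^2\le\ln m$, inequality (1) and Theorem 3(a) match up to constants. The worst-case gap is then $\Theta(1/B)$ for every $B_0\le B$, including equal batteries.

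The results have four limits:

- They concern the communication cost that [1] optimizes, rather than the training loss itself.
- The lower bounds apply to the model of [1], which includes static channels. The upper bounds do not cover a coordinator that exploits instantaneous fading.
- Algorithm 1 must evaluate $\pi_0$, so it makes no claim of computational efficiency.
- For $B_0=B$ and $\kappa B^2\gg\ln m$, our bounds do not match.

## VI. Conclusion

We have determined, up to logarithmic factors, the worst-case rate at which storage compensates for limited communication in EH-enabled DFL with static channels. Two-hop snapshots do not improve the order of the gap. Forwarding improves it from $1/B$ to an inverse cube. On general networks, that improvement begins only when $\kappa B^2$ exceeds the order of $\ln m$.

## Appendix

### A. A Common Framework for the Lower Bounds

Set $\varphi=2$, $\sigma_i^2=1/2$, $h_{ij}=1$ and $e_i(p)=p$. Edges have weight $a=1/12$ unless stated otherwise, and self-weights complete the mixing matrix. Then
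$$f(\mathbf p)=\text{const}-\frac{a}{e\,m}R(\mathbf p).\tag{3}$$
Here a device with $k$ transmitting neighbors contributes $\psi(k)=ke^{-2(k-1)}$ to the *reward* $R$. We have $\psi(0)=0$, $\psi(1)=1$, and $\psi(k)\le1/2$ for $k\ge2$.

Devices are *senders*, *listeners* or *mute*. Mute devices have $\mathcal P_i=\{0\}$, and the others have $\mathcal P_i=\{0,1\}$. Senders are adjacent only to listeners, and no two listeners are adjacent. A set $I$ of senders is *intermittent*, with Bernoulli$(1/2)$ arrivals. Every other device harvests one unit per slot, so its battery is always full.

The reward collected by senders and mute devices depends only on the listeners' powers. A coordinator can therefore keep it at its maximum. The reward collected by listeners depends only on the senders' powers.

Some listeners are designated *testers*. A tester is *violated* unless exactly one of its neighbors transmits. Let $\operatorname{viol}(\mathbf p)$ count the violated testers. Both constructions will satisfy, for some $R_0$ and $\beta\ge1$,
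$$R(\mathbf p)\le R_0+\beta\sum_{v\in I}p_v-\tfrac14\operatorname{viol}(\mathbf p).\tag{4}$$
Equality will hold when no tester is violated and the listeners use their best powers.

Partition $I$ into $N$ *probes*. A probe is either one device $v$, with reading $p_v$, or an ordered pair $(v,v')$, with reading $p_v-p_{v'}$. Let $\mathbf y(\mathbf p)$ be the vector of readings.

Divide time into windows of $W=48B^2$ slots. Fix the seed and all arrivals before a window. For a slot $t$ in the window, let $\mathbf p'_t$ be the action obtained by independently redrawing the arrivals in the window.

**Lemma 2.** Suppose that (4) holds. Suppose also that, for some $K\ge1$, a policy satisfies
$$\mathbb E\|\mathbf y(\mathbf p_t)-\mathbf y(\mathbf p'_t)\|_1\le K\,\mathbb E\operatorname{viol}(\mathbf p_t)\tag{5}$$
for every slot and every such conditioning. Then
$$\sum_{t\le T}\mathbb ER(\mathbf p_t)\le T\Big(R_0+\frac{\beta|I|}2\Big)+\beta|I|B-\Big\lfloor\frac TW\Big\rfloor\frac{NB}{4K}.$$

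*Proof.* Work conditionally in one window, so that the initial battery levels are fixed. Consider one probe. Let $S$, $X$, $\tilde w$ and $\tilde b$ be its arrivals, consumption, overflow and final battery level, each summed with the signs of the reading. Let $w$ be its total unsigned overflow. By conservation of energy, $S-X-\tilde w-\tilde b$ is constant.

A sum $Z$ of $k$ independent uniform signs satisfies $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{k/3}$. Hence $\mathbb E|S-\mathbb ES|\ge\frac12\sqrt{W/3}=2B$.

A variable in $[0,B]$ has mean absolute deviation at most $B/2$, so $\mathbb E|\tilde b-\mathbb E\tilde b|\le B$. Also $\mathbb E|\tilde w-\mathbb E\tilde w|\le2\mathbb Ew$. Therefore
$$\mathbb E|X-\mathbb EX|+2\mathbb Ew\ge B.$$
Sum over the probes, and apply Jensen's inequality and (5). With $w_{\rm tot}$ denoting the overflow of $I$ in the window, we obtain $K\sum_t\mathbb E\operatorname{viol}(\mathbf p_t)+2\mathbb Ew_{\rm tot}\ge NB$. Thus
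$$\tfrac14\sum_t\mathbb E\operatorname{viol}(\mathbf p_t)+\mathbb Ew_{\rm tot}\ge\frac{NB}{4K}.$$
Over $T$ slots, a device consumes at most $B$ plus its arrivals minus its overflow. Substituting this into (4) and summing over the complete windows proves the lemma. ∎

### B. Proof of Theorem 1

For even $\ell$, a *segment* is the path
$$\text{mute},\ z_0,\ x_0,\ z_1,\ x_1,\ \dots,\ z_{2\ell},\ x_{2\ell},\ z_{2\ell+1}.$$
The $x_k$ are senders, and only $x_0$ is intermittent. The $z_k$ are listeners, and $z_1,\dots,z_{2\ell}$ are testers. The last edge has weight $a/4$.

Join $N=\lfloor m/(4\ell+4)\rfloor$ segments into a ring, and fill the remaining places with mute devices. In both parts below $N\ge1$, so $N\ge m/(8\ell+8)$. Each $x_0$ is a probe.

Identify senders with their powers, and let $k$ be the number of violated testers in a segment. If $k=0$, the senders alternate, so $x_0=x_\ell=x_{2\ell}$. In general, the listeners of the segment collect at most
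$$x_0+\tfrac14x_{2\ell}+2\ell-\tfrac k2\le\tfrac54x_0+2\ell-\tfrac k4.$$
This proves (4) with $\beta=5/4$.

A coordinator with unit batteries lets $x_0$ transmit whenever it has energy and makes the other senders alternate. Its expected reward is at least $R_0+\beta N/2$ in every slot.

The middle sender $x_\ell$ is at distance at least $2\ell$ from every intermittent device.

- For (a), take $\ell=2\lceil\kappa/2\rceil$. Then $x_\ell$ observes only full batteries.
- For (b), take $\ell=24\kappa B^2$. Then $2\ell=\kappa W$, so no random arrival in a window can influence $x_\ell$ during that window.

In both cases $x_\ell$ is the same in $\mathbf p_t$ and $\mathbf p'_t$. If $x_0$ differs, one of the two actions violates a tester of the segment. Hence (5) holds with $K=2$.

For $T\ge20W=960B^2$, Lemma 2 shows that the total reward falls short of the coordinator's by at least
$$NB\Big(\frac{\lfloor T/W\rfloor}8-\frac54\Big)\ge\frac{NBT}{32W}.$$
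By (3), the gap is at least $cN/(mB)\ge c/(\ell B)$. This proves both parts. The coordinator does not depend on $T$ and its average cost converges, so the long-run statements follow as well. ∎

### C. Proof of Theorem 2

Let $g$ be an integer such that $g=1$ or $2\le g\le B_0/(C_1\ln(2B))$, where $C_1$ is a large absolute constant. Put
$$\lambda=\lceil\log_2(2g+1)\rceil,\qquad\ell=\lceil192\kappa B^2/\ln m\rceil.$$
We construct a network with
$$\Gamma(\kappa,B_0,B)\ge\frac{c\,g}{\lambda(g+\ell)B}\ge\frac{c}{\lambda B}\min\Big\{1,\frac{g\ln m}{\kappa B^2}\Big\}.\tag{6}$$
Taking $g=B_0=1$ gives (1). The largest admissible $g$ is at least $B_0/(2C_1\ln(2B))$ and has $\lambda\le C\ln(2B)$, which gives (2).

**Step 1: An expander code.** Let $\alpha=10^{-5}$, and let $n_0$ be a multiple of ten. Take five independent uniform partitions of $n_0$ *hubs* into blocks of ten, and call the blocks *checks*. With positive probability, the following holds:

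(E) Every set of $s\le\alpha n_0$ hubs meets at least $s$ checks in exactly one hub.

To see this, reveal the positions of the $s$ hubs in the five partitions one at a time. Each of these $5s$ steps hits an already occupied block with conditional probability at most $20s/n_0$. If $k$ steps do so, then at least $5s-2k$ blocks are hit exactly once. Failure therefore requires $k>2s$, and the total failure probability is at most
$$\sum_{1\le s\le\alpha n_0}\Big(\frac{en_0}s\Big)^s2^{5s}\Big(\frac{20s}{n_0}\Big)^{2s}\le\sum_{s\ge1}0.35^s<1.$$

Fix partitions satisfying (E). Call two hubs adjacent if they share a check, and keep one connected component. It has $n$ hubs and $n/2$ checks. No check meets it in exactly one hub, so (E) forces $n>\alpha n_0$.

A *codeword* assigns a symbol in $\mathbb F_2^\lambda$ to each hub so that every check sums to zero. By Gaussian elimination, there is a set $H$ of at least $n/2$ hubs on which every assignment extends to a codeword.

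**Step 2: Realization by interference.** A tester enforces that the powers of its neighbors sum to one. A tester with two neighbors is thus a NOT gate, and two NOT gates copy a bit. The three testers
$$s_{00}+s_{01}+s_{10}+s_{11}=1,\qquad x+s_{00}+s_{01}=1,\qquad x'+s_{00}+s_{10}=1$$
can be satisfied for all $x,x'$, and they force $s_{11}=x\wedge x'$. A tester with one neighbor forces it to equal one.

Using binary trees of copies for fan-out, we can therefore turn any Boolean circuit of size $k$ into a connected *test* with $O(k)$ devices. The test has internal degree at most four and touches each input sender through one tester. Given the inputs, all its testers can be satisfied if and only if the circuit accepts.

The network has the following parts.

- Each hub $v$ has $\lambda$ senders that hold a symbol $s_v$.
- Each check has $10\lambda$ port senders, with a test that their ten symbols sum to zero.
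- Each bit of $s_v$ is joined to its port in each of its five checks by a *wire* of $2\ell$ NOT gates. A wire is $4\ell$ hops long.
- Each hub $v\in H$ has $g$ pairs $(x_k,x'_k)$ of intermittent senders. These pairs are the probes. Each intermittent sender has a private listener, which is not a tester.
- Each hub $v\in H$ also has $\lambda$-bit registers $s_v^1,\dots,s_v^g=s_v$ and $g$ *stage* tests.

To define the stages, set $s_v^0=0$ and assign distinct nonzero labels in $\mathbb F_2^\lambda$ to the $2g$ pairs $(k,\pm1)$. Stage $k$ accepts in exactly two cases:

- $x_k=x'_k$ and $s_v^k=s_v^{k-1}$;
- $x_k\ne x'_k$, $s_v^{k-1}=0$, and $s_v^k$ is the label of $(k,x_k-x'_k)$.

The registers can be chosen so that all stages accept exactly when at most one pair is unequal. If all stages accept, $s_v$ determines all $g$ readings. If $\tau$ stages reject, at most $1+2\tau$ pairs are unequal, because a rejecting stage lies between any two accepting stages with unequal pairs.

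Every test has size $O(\lambda)$, so at most $Cn_0\lambda(g+\ell)$ devices are used. Choose $n_0$ as large as possible with this quantity at most $m$. Attach a path of mute devices to one private listener to reach exactly $m$ devices.

The resulting network is connected, has degree at most six, and satisfies (4) with $\beta=1$. Since $g\le m^{1/4}$ and $\ell\le C\sqrt m$, for $m\ge m_0$ we have
$$N=g|H|\ge\frac{c\,gm}{\lambda(g+\ell)},\qquad\frac{\alpha n}8\ge m^{1/4}.\tag{7}$$

**Step 3: Local adaptation causes violations.** Fix a forwarding policy, a slot, and the conditioning of Lemma 2. Write $V=\mathbb E\operatorname{viol}(\mathbf p_t)$. Let $\xi_v$ be the random arrivals at hub $v$ during the window.

Passing from one hub to another takes at least $8\ell$ hops, and each hub is adjacent to at most 45 others. Hence $s_v$ depends only on the $\xi_w$ in a ball of the hub graph around $v$. This ball has size at most
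$$46^{\kappa W/(8\ell)}\le e^{24\kappa B^2/\ell}\le m^{1/8}=:Q.$$

Let $\xi^{(k)}$ be obtained from $\xi$ by replacing its first $k$ coordinates with those of an independent copy. Define
$$D_k=\#\{v:s_v(\xi)\ne s_v(\xi^{(k)})\},\qquad M_k=\mathbb ED_k.$$
Then $M_0=0$ and $|M_k-M_{k-1}|\le Q$. Each indicator in $D_k$ is independent of all but at most $Q^2$ of the indicators, so $\mathbb ED_k^2\le M_k^2+Q^2M_k$.

Suppose $D_k\le\alpha n$. By (E), at least $D_k$ checks contain exactly one changed symbol. Each of them has a nonzero sum in one of the two runs. In that run, some tester in its test or its wires is violated. These sets of testers are disjoint for different checks, so
$$\mathbb E[D_k\mathbf 1\{D_k\le\alpha n\}]\le2V.$$
If $M_k\le\alpha n/4$, then (7) gives
$$\mathbb E[D_k\mathbf 1\{D_k>\alpha n\}]\le\frac{M_k^2+Q^2M_k}{\alpha n}\le\frac{M_k}2,$$
and therefore $M_k\le4V$.

If $M_n\le\alpha n/4$, we conclude that $M_n\le4V$. Otherwise, consider the first $k$ with $M_k\ge\alpha n/8$. It satisfies $M_k\le\alpha n/8+Q\le\alpha n/4$, so $V\ge\alpha n/32$. Since $M_n\le n$, both cases give $M_n\le32V/\alpha$.

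Now compare the independent runs $\xi$ and $\xi^{(n)}$ at a hub $v\in H$. Let them have symbols $s_v,s'_v$ and $\tau,\tau'$ rejecting stages. If $\tau+\tau'=0$, their readings differ in $\ell_1$ norm by at most $2\cdot\mathbf 1\{s_v\ne s'_v\}$. Otherwise they differ by at most $2+2(\tau+\tau')\le4(\tau+\tau')$. Every rejecting stage contains a violated tester. Summing over $v$ proves (5) with $K=64/\alpha+8$.

By Lemma 2, the long-run reward of the policy is at most
$$R_0+\frac{|I|}2-\frac N{192KB}.\tag{8}$$

**Step 4: The coordinator.** The coordinator keeps virtual batteries of capacity $B_0$ for the intermittent senders. They start empty, so they never exceed the real levels. In slot $t$, the pair with index congruent to $t$ modulo $g$ is *free* in each hub of $H$.

- Each member of a free pair transmits if its virtual battery is nonempty.
- In any other pair, both members transmit if both virtual batteries are nonempty. Otherwise neither transmits.

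At most one pair per hub is unequal. The coordinator can therefore pass all stages, extend the symbols to a codeword, and satisfy every tester. Equality then holds in (4), and it remains to bound the overflow.

For $g=1$ there is no overflow. Let $g\ge2$, which implies $B_0\ge3$. Call the virtual energy remaining after a slot's transmission the *leftover*. By induction, at most one member of a pair has a positive leftover. A member can overflow only if its leftover is $B_0$, and it then loses at most one unit.

A leftover that becomes positive starts at one. While it is positive, its next increment is at most $u-u'$ if the pair is not free in the next slot, and at most $u-1$ if it is. Here $u$ and $u'$ are the arrivals of the member and its partner. These bounding variables are independent and lie in $[-1,1]$. Any $k$ consecutive ones have total mean at most $1/2-k/(2g)$.

Reaching $B_0$ requires some such sum, ending at the current slot, to be at least $B_0-1$. By Hoeffding's inequality, a given leftover equals $B_0$ with probability at most
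$$\sum_{k\ge1}\exp\Big(-\frac{(B_0/2+k/(2g))^2}{2k}\Big)\le e^{-B_0/(4g)}\sum_{k\ge1}e^{-k/(8g^2)}\le8g^2e^{-B_0/(4g)}.$$
The overflow rate of a pair is thus at most $16B^2(2B)^{-C_1/4}$. For large $C_1$ this is at most $1/(384KB)$.

The coordinator's long-run reward is therefore at least $R_0+|I|/2-N/(384KB)$. Combining this with (3), (7) and (8) proves (6). ∎

### D. Proofs for Section IV

**The bound on $\Lambda$.** Put $\epsilon=4\ln m/D$. If $\epsilon>1$, singleton clusters suffice. Otherwise, grow a ball in the remaining graph until the next layer has at most $\epsilon$ times as many vertices as the ball. Remove the ball and repeat.

Each radius is at most $\ln m/\ln(1+\epsilon)\le D/2$. At most $\Delta\epsilon m$ edges are cut, so there are at most $2\Delta\epsilon m$ boundary devices. Hence $\Lambda\le8\Delta\ln m$.

**Proof of Lemma 1.** For each atom $x$, let $Z_x=\#\{k:X_k=x\}-\#\{k:X'_k=x\}$. Then $\sum_xZ_x=r$ and $\mathbb EZ_x=r\mu(x)$. Let $\mathcal E$ be the event that every $Z_x$ is nonnegative. By Hoeffding's inequality and a union bound,
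$$\mathbb P(\mathcal E^c)\le\eta:=\nu^{-1}e^{-\nu^2r^2/F}.$$

On $\mathcal E$, let $\tilde V$ be a uniformly random ordering of the multiset with multiplicities $Z_x$. It has the required sum. Off $\mathcal E$, let $\tilde V$ be a fixed vector of atoms. Then
$$\mathbb P(\tilde V_k=x)\ge\mu(x)-\mathbb E[Z_x^+\mathbf 1_{\mathcal E^c}]/r.$$
Since $\sum_xZ_x^+\le F$, the law of $\tilde V_k$ is within $F\eta/r$ of $\mu$ in total variation. A maximal coupling turns each $\tilde V_k$ into a variable $V_k$ with law exactly $\mu$. The total failure probability is at most $\eta+F\eta\le2F\eta$. ∎

In the rest of the proof, $\pi_0$ is an arbitrary centralized policy with capacity $B_0$. We bound $J(\pi)-J(\pi_0)$ and then take the infimum over $\pi_0$. A single skip changes $\sum_if_i$ by at most $\Delta$.

**Proof of Theorem 3(a).** We may assume $B\ge2U$, since the gap is at most one. Take a limit point of the time-averaged action laws of $\pi_0$. Under this law, the mean cost is at most $J(\pi_0)$, and each device's mean consumption is at most its mean arrival. Draw independent joint proposals from this law using the seed, and skip when necessary.

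For one device, let $\bar e_t$ and $e_t$ be the proposed and consumed energies, and let $z_t=B-b_t$. Then $z_{t+1}=(z_t+e_t-u_t)^+$ and $\mathbb E[z_t(\bar e_t-u_t)]\le0$. At a skip, $z_t\ge B/2$ and $\bar e_t-e_t\ge1$. Hence
$$\mathbb Ez_{t+1}^2\le\mathbb Ez_t^2+U^2-B\,\mathbb P(\text{skip at }t).$$
The skip rate is at most $U^2/B$, so the gap is at most $\Delta U^2/B$.

**Proof of Theorem 3(b).** Take a partition with $D=\kappa$. Each cluster follows a copy of $\pi_0$ with real arrivals inside the cluster and imaginary arrivals outside. This policy is feasible, because the real batteries dominate the simulated ones. Every nonboundary device has the same expected $f_i$ as under $\pi_0$. The gap is therefore at most $\Lambda/\kappa$.

**Proof of Theorem 3(c).**

*Locality.* The action in step $n$ of a correction copy uses only the inputs of earlier steps. These involve real arrivals from frames up to $n-1-d$, which are more than $dF$ slots old. They originate within $\kappa dF$ hops. Algorithm 1 is thus a $\kappa$-hop forwarding policy.

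*Cost of the proposals.* For fixed $k$, the variables $V_{i,n,k}$ have laws $\mu_i$. They are independent over $(i,n)$, because they are computed from disjoint sets of independent variables. Every copy, taken alone, is therefore an exact run of $\pi_0$.

In a public slot, all proposals come from one copy. In a correction slot, all neighbors of a nonboundary device follow one copy. The expected total cost of the proposals over $n$ frames is thus at most
$$n(F-r)J_{n(F-r)}(\pi_0)+nr\,J_n(\pi_0)+nr\,\frac{\Lambda}{\kappa dF},$$
where the first term is absent if $F=r$. We have $F\ge\nu^2r^2/(18L)$ and $r\ge B/(32UB_0)$. Hence the long-run cost of the proposals exceeds $J(\pi_0)$ by at most
$$\frac{\Lambda r}{\kappa dF^2}\le\frac{C\Lambda B_0L^2}{\kappa B^3}.\tag{9}$$
It remains to show that each device skips at rate at most $C/(\kappa B^3)$.

*Energy balance.* Fix a device with mean arrival $\bar u$. Let $\bar e_t$ be its proposed energy in slot $t$. Let $v_t$ be its arrival in the simulation step used in that slot. It follows $r+1$ copies, each feasible with capacity $B_0$. Every interval $\mathcal I$ therefore satisfies
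$$\sum_{t\in\mathcal I}(\bar e_t-v_t)\le(r+1)B_0\le B/8.\tag{10}$$

Let $P_t$ be the sum of $v_s-u_{s-dF}$ over the slots $s\le t$ of the current frame. Let $\chi_t=P_t$ if $t$ ends a frame, and $\chi_t=0$ otherwise. With $P_0=\chi_0=0$, define
$$Y_t=P_t-\chi_t-\sum_{s=t-dF+1}^t(u_s-\bar u).$$
Then $v_t-u_t=Y_t-Y_{t-1}+\chi_t$. Let $\hat Y_t$ be $Y_t$ clipped to $[-B/8,B/8]$, and put
$$\gamma_t=|\chi_t|+|Y_t-\hat Y_t|+|Y_{t-1}-\hat Y_{t-1}|.$$
It follows that $v_t-u_t-\gamma_t\le\hat Y_t-\hat Y_{t-1}$. Together with (10) and $B\ge16U$, this gives
$$\sum_{t\in\mathcal I}(\bar e_t-u_t-\gamma_t)\le3B/8\le B-2U.\tag{11}$$

*Skips are charged to $\gamma_t$.* Split the first $T$ slots into pieces, starting a new piece whenever the battery is full. Consider a piece that starts at slot $s$ and has its last skip at slot $t$. No overflow occurs in slots $s,\dots,t-1$, and $b_t<U$. By (11), the energy skipped in the piece is at most
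$$U+\sum_{k=s}^{t-1}(\bar e_k-u_k)+b_t-B\le\sum_{k=s}^{t-1}\gamma_k.$$
Each skip involves at least one unit of energy. The number of skips up to slot $T$ is therefore at most $\sum_{t\le T}\gamma_t$.

*Size of $\gamma_t$.* We have $|\chi_t|\le FU$ and $\nu^2r^2/F\ge9L$. Lemma 1 then gives $\mathbb E|\chi_t|\le2F^2U\nu^{-1}e^{-9L}$.

Next, center every term of $Y_t$ at $\bar u$. The terms $v_s-\bar u$ from correction slots total at most $rU\le B/16$ in absolute value. The other terms number at most $(d+2)F\le3dF$. They are independent and centered, and each has range at most $U$. The parameters satisfy $dFU^2\le B^2/(2304L)$, so Hoeffding's inequality gives
$$\mathbb P(|Y_t|>B/8)\le2\exp\Big(-\frac{B^2}{384\,dFU^2}\Big)\le2e^{-6L}.$$
Also $|Y_t|\le2dFU\le2B^2$. Hence
$$\mathbb E\gamma_t\le\frac{2B^4}{\nu(2\kappa B)^9}+\frac{8B^2}{(2\kappa B)^6}\le\frac C{\kappa B^3}.$$
Adding $\Delta$ times this skip rate to (9) proves (c). ∎
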